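# GLOBAL ERROR BOUNDS FOR PSEUDOMONOTONE MIXED VARIATIONAL INEQUALITIES WITH A RANDOMLY PERTURBED BINDING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued mixed variational inequalities on a compact convex subset of $\mathbb R^d$, with a convex side constraint that is strictly feasible and binding. The mapping is assumed only to be $\Phi$-quasimonotone and upper semicontinuous, with nonempty compact convex values. We prove that, after a small Gaussian affine perturbation of the constraint, the problem has with high probability a unique solution and a global Lipschitzian error bound. Apart from the margins in the hypotheses, the constant depends only on the noise levels, the failure probability and the Gaussian width of the domain. The gap functions of Tang and Huang therefore give global error bounds for the perturbed problem without any strong pseudomonotonicity. For Lipschitz $\Phi$-pseudomonotone single-valued mappings, the extragradient method converges at an explicit global linear rate.

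*2020 Mathematics Subject Classification*: 90C33, 49J40, 47H05.

*Key words and phrases*: Mixed variational inequality, Gap function, Global error bound, Pseudomonotone mapping, Smoothed analysis.

## 1. INTRODUCTION

A gap function is most useful when it bounds the distance to the solution set. Building on Yamashita and Fukushima [19] and Fan and Wang [7], Tang and Huang [17] constructed gap functions for set-valued mixed variational inequalities and obtained global error bounds from them without Lipschitz continuity. Their bounds require $\Phi$-*strong* pseudomonotonicity with respect to the solution. That assumption cannot simply be deleted, since even a smooth convex program may have no Hölder error bound. We ask whether such failures are typical or exceptional among $\Phi$-pseudomonotone problems.

In what follows, $\Phi:\mathbb R^d\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and its domain $X$ is compact and not a single point. The mapping $F:X\rightrightarrows\mathbb R^d$ is upper semicontinuous with nonempty compact convex values, and $c:X\to\mathbb R$ is continuous and convex. Write
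$$D_u(x,y)=\langle u,x-y\rangle+\Phi(x)-\Phi(y).$$
For an affine function $\theta(y)=\langle p,y\rangle+s$, put $K_\theta=\{y\in X:c(y)\le\theta(y)\}$. We consider the problem of finding $x^*\in K_\theta$ such that
$$\exists u^*\in F(x^*):\quad D_{u^*}(x^*,y)\le0,\quad\forall y\in K_\theta. \tag{1.1}$$
In the notation of [17] this is $\mathrm{SMVI}(F,\Phi_\theta)$, where $\Phi_\theta$ equals $\Phi$ on $K_\theta$ and $+\infty$ elsewhere. We draw $p\sim N(0,\sigma^2I)$ and $s\sim N(0,\sigma_0^2)$ independently. The noise leaves $F$ unchanged and keeps polyhedral feasible sets polyhedral.

Error bounds without strong monotonicity are known for special structures, such as affine or polynomial data, and under regularity conditions on derivatives [4, 6, 11]. For convex and monotone problems, almost every linear perturbation is well behaved [5, 12]. These generic results give no constant, and a linear perturbation of $F$ destroys pseudomonotonicity (Remark 2.1). Quantitative results belong to the smoothed analysis of Spielman and Teng [16]. The closest one known to us is due to Anagnostides and Sandholm [1], who obtained a polynomial error bound for matrix games with Gaussian payoff noise. Cortild and Cartis [3] add a random positive definite quadratic, which makes a convex objective strongly convex. We know of no earlier smoothed error bound for general pseudomonotone mappings, or even for quasiconvex programs.

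Suppose that $F$ is $\Phi$-quasimonotone, that the constraint $c\le0$ is strictly feasible and binding (condition (H) below), and that the noise is small. Let $w$ be the Gaussian width of $X$. We show that, outside an event of probability $\delta$, the following hold.

(i) Problem (1.1) has a unique solution and a global Lipschitzian error bound. Its constant is of order $(w/\sigma+w^2/\sigma_0)/\delta$, times a ratio of the margins in (H) (Theorem 4.1).

(ii) The regularized gap function, the dual gap function and their Moreau–Yosida regularizations grow quadratically away from the solution (Theorem 4.2).

(iii) If $F$ is single-valued, Lipschitz and $\Phi$-pseudomonotone, the extragradient method converges linearly from its first step (Theorem 4.3).

Independent noise in $n$ constraints costs a factor $O(\sqrt n)$. For $\sigma_0=\sigma w$ the order $w/(\sigma\delta)$ is optimal on cubes. Without quasimonotonicity, the constant can be exponential in $d$ for every small $\theta$.

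The main difficulty is that quasimonotonicity gives only sign information, so its inequalities cannot be added or averaged. We use instead that the solution map $\theta\mapsto x^*$ obeys a form of Samuelson's weak axiom of revealed preference [9, 15], and we prove a maximal inequality for all such maps. Randomizing $s$ resembles Hildenbrand's averaging over income [8]. We also borrow the method of touching by parabolas [2] and the Gaussian rotation of Maurey and Pisier [13].

Section 2 fixes notation. Section 3 proves the maximal inequality, and Section 4 derives the error bounds.

## 2. PRELIMINARIES

**Definition 2.1.** The mapping $F$ is

(i) *$\Phi$-pseudomonotone* if $D_u(x,y)\le0$ implies $D_v(y,x)\ge0$;

(ii) *$\Phi$-quasimonotone* if $D_u(x,y)<0$ implies $D_v(y,x)\ge0$.

In both cases the implication is required for all $x,y\in X$, $u\in F(x)$ and $v\in F(y)$.

**Remark 2.1.** Since $D_u(x,y)+D_v(y,x)=\langle u-v,x-y\rangle$, monotonicity implies (i), and (i) implies (ii). If $F-p$ satisfies (i) for every $p$, then $F$ is monotone: for $x\neq y$, choose $p$ with $D_{u-p}(x,y)=0$. This is why we perturb the constraint.

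**Definition 2.2.** Let $q\in\mathbb R^d$ and $\varepsilon\ge0$. A point $x\in K_\theta$ is a *$(q,\varepsilon)$-solution* of (1.1) if, for some $u\in F(x)$,
$$D_u(x,y)\le\langle q,x-y\rangle+\varepsilon,\quad\forall y\in K_\theta.$$
For $\varepsilon=0$ this means $q\in F(x)+\partial\Phi_\theta(x)$.

We use two standard facts.

**Lemma 2.1.** *If $K_\theta\ne\emptyset$, the solution set of (1.1) is nonempty and compact. The same holds for the solution set $X^*$ of the problem with $K_\theta$ replaced by $X$. No monotonicity is needed.*

*Proof.* Apply Kakutani's theorem to $(x,u)\mapsto\{\operatorname{prox}_{\Phi_\theta}(x-u)\}\times F(x)$, on the product of $X$ and a ball containing $F(X)$. Closedness of the solution set follows from the semicontinuity of $F$ and $\Phi$. The argument for $X^*$ is the same. ∎

**Lemma 2.2** (see [14, Theorem 21.1]). *Let $\psi,\chi$ be finite convex functions on $X$. If $\chi<0$ somewhere and $\psi\ge0$ on $\{\chi\le0\}$, then $\psi+\nu\chi\ge0$ on $X$ for some $\nu\ge0$.*

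Identify the space $\mathcal A$ of affine functions with $\mathbb R^{d+1}$, and let $P$ be the law of $\theta=(p,s)$. With $z\sim N(0,I)$, put
$$\|\theta\|_X=\max_{y\in X}|\theta(y)|,\qquad \|z\|_X=\max_{y\in X}|\langle z,y\rangle|,\qquad w=\mathbb E\|z\|_X,\qquad R=\max_{y\in X}\|y\|.$$
Always $w\le R\sqrt d$, and $w\le\sqrt{2\log(2d)}$ for the standard simplex. Testing with a point of norm $R$, and using the Gaussian Poincaré inequality, we get
$$R^2\le\tfrac\pi2w^2,\qquad \mathbb E\|z\|_X^2\le w^2+R^2. \tag{2.1}$$

## 3. MAPS SATISFYING THE WEAK AXIOM

**Definition 3.1.** A map $S:\mathcal A\rightrightarrows X$ satisfies the *weak axiom* if there are no $x\in S(\theta)$ and $x'\in S(\theta')$ with
$$(\theta'-\theta)(x)>0>(\theta'-\theta)(x'). \tag{3.1}$$
A triple $(x,q,\varepsilon)\in X\times\mathbb R^d\times[0,\infty)$ is *consistent at $\theta$* if, for all $\vartheta\in\mathcal A$ and $k\in S(\vartheta)$,
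$$\vartheta(x)>\theta(x)\ \Longrightarrow\ (\vartheta-\theta)(k)\ge\langle q,k-x\rangle-\varepsilon. \tag{3.2}$$

Under the weak axiom, $(x,0,0)$ is consistent at $\theta$ for every $x\in S(\theta)$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\bar k:\mathcal A\to X$ satisfy the weak axiom, let $\sigma,\sigma_0>0$ and $0<\delta<1$, and set*
$$\kappa_0=\frac{C_0}{\delta}\Big(\frac w\sigma+\frac{w^2}{\sigma_0}\Big).$$
*Then there is a Borel set $\Omega$ with $P(\Omega)\ge1-\delta$ such that, for $\theta\in\Omega$, every triple consistent at $\theta$ satisfies*
$$\|x-\bar k(\theta)\|^2\le\kappa_0\big(\|q\|\,\|x-\bar k(\theta)\|+\varepsilon\big).$$

We begin with two reductions. Dividing $\theta$, $q$, $\varepsilon$ and $\sigma_0$ by $\sigma$, we assume $\sigma=1$ for the rest of this section. Put $\Lambda=w+w^2/\sigma_0$.

Next, let $S(\theta)$ be the convex hull of the points $x$ for which $(\theta,x)$ lies in the closure of the graph of $\bar k$. Then $S$ has closed graph and nonempty compact convex values. Condition (3.1) and the negation of (3.2) consist of strict inequalities that are affine in the values of the map. Hence $S$ satisfies the weak axiom, and triples consistent for $\bar k$ remain consistent for $S$. Fix a Borel selection $k(\theta)\in S(\theta)$, for example the element of least norm.

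### 3.1. Regularization

For $a\in\mathbb R^d$, define $\ell_a\in\mathcal A$ by $\ell_a(y)=\langle a,y\rangle-\frac12\|a\|^2$. Then
$$\ell_a(y)-\ell_{a'}(y)=\tfrac12\big(\|y-a'\|^2-\|y-a\|^2\big). \tag{3.3}$$
The next lemma gives an analogue of the Yosida approximation.

**Lemma 3.1.** *Let $\mu>0$.*

(i) *For each $\vartheta\in\mathcal A$ there is exactly one point $x=T(\vartheta)$ with $x\in S(\vartheta-\mu\ell_x)$. The map $T$ is continuous and satisfies the weak axiom.*

(ii) *Put $\Psi(\theta)=\theta+\mu\ell_{k(\theta)}$. Then $T(\Psi(\theta))=k(\theta)$, and for every Borel set $B$,*
$$P(\Psi^{-1}B)\le2P(B)+6\mu\Lambda.$$

*Proof.* (i) Existence follows from Kakutani's theorem. Let $x\in S(\theta)$ and $x'\in S(\theta')$, and put $\vartheta=\theta+\mu\ell_x$ and $\vartheta'=\theta'+\mu\ell_{x'}$. By (3.3),
$$(\theta'-\theta)(x)=(\vartheta'-\vartheta)(x)+\tfrac\mu2\|x-x'\|^2,\qquad(\theta'-\theta)(x')=(\vartheta'-\vartheta)(x')-\tfrac\mu2\|x-x'\|^2.$$
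The weak axiom for $S$ now gives both uniqueness and the weak axiom for $T$. The graph of $T$ is closed and $X$ is compact, so $T$ is continuous.

(ii) The identity is immediate. We first show that $|\Psi^{-1}B|\le|B|$ for Lebesgue measure.

Let $\hat k(\theta)$ be the point of $\beta\mathbb Z^d$ nearest to $k(\theta)$. For all but countably many $\beta>0$, it is unique for almost every $\theta$. Fix such a $\beta$, discard the exceptional $\theta$, and put $\Psi_\beta(\theta)=\theta+\mu\ell_{\hat k(\theta)}$.

Suppose that $\Psi_\beta(\theta)=\Psi_\beta(\theta')$ with $\theta\ne\theta'$. Then $\hat k(\theta)\ne\hat k(\theta')$, and
$$(\theta'-\theta)(y)=\tfrac\mu2\big(\|y-\hat k(\theta')\|^2-\|y-\hat k(\theta)\|^2\big).$$
This function is positive at $k(\theta)$ and negative at $k(\theta')$, contrary to the weak axiom. Thus $\Psi_\beta$ is injective. It is a translation on each of finitely many Borel pieces, so $|\Psi_\beta^{-1}B|\le|B|$. Letting $\beta\to0$, Fatou's lemma proves the claim for open $B$. Outer regularity proves it for Borel $B$.

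Now let $\varrho$ be the density of $P$. With $k=k(\theta)$,
$$\log\frac{\varrho(\theta)}{\varrho(\Psi\theta)}=\mu\langle p,k\rangle-\frac{\mu s\|k\|^2}{2\sigma_0^2}+\frac{\mu^2\|k\|^2}2+\frac{\mu^2\|k\|^4}{8\sigma_0^2}\le U+\frac{U^2}2,$$
where
$$U=\mu\Big(\|p\|_X+R+\frac{R^2}{2\sigma_0}\Big(1+\frac{|s|}{\sigma_0}\Big)\Big).$$
By (2.1), $\mathbb EU\le3\mu\Lambda$, so $P(U>\frac12)\le6\mu\Lambda$. Where $U\le\frac12$ we have $\varrho(\theta)\le2\varrho(\Psi\theta)$. The Lebesgue estimate gives $\int(1_B\varrho)\circ\Psi\le P(B)$, and (ii) follows. ∎

### 3.2. Touching by parabolas

**Lemma 3.2.** *Let $W,t>0$, and let $\xi:\mathbb R^2\to[-W,W]$ be continuous. Assume that there are no $\tau,s,\Delta\in\mathbb R$ and $r>0$ with*
$$\Delta+r\xi(\tau,s)>\tfrac12Wr^2\quad\text{and}\quad\Delta+r\xi(\tau+r,s+\Delta)<-\tfrac12Wr^2. \tag{3.4}$$
*Call $(\tau,s)$ regular if*
$$\xi\big(\tau+r,\ s-r\xi(\tau,s)-\tfrac12tr^2\big)\le\xi(\tau,s)+tr,\quad\forall r>0. \tag{3.5}$$
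*Let $\tau$ be uniform on $[0,1]$ and $s\sim N(0,\sigma_0^2)$ be independent. Then $(\tau,s)$ fails to be regular with probability at most $6W/t+7W^2/(t\sigma_0)$.*

*Proof.* We may assume $6W<t$. Use the area-preserving coordinates $(\tau,\tilde s)$, where $\tilde s=s-W\tau^2/2$, and put $\zeta(\tau,\tilde s)=\xi(\tau,s)+W\tau$. The hypothesis then says that
$$\zeta(e)>b>\zeta\big(e+r(1,-b)\big)\quad\text{holds for no }e\in\mathbb R^2,\ b\in\mathbb R,\ r>0. \tag{3.6}$$
Set
$$\gamma=\frac1{t+W},\qquad v(a)=\gamma\big(a,-\tfrac12a^2\big),\qquad a_j=j\beta,\qquad b_j=(j-\tfrac12)\beta\quad(j\in\mathbb Z).$$
Here $0<\beta\le2W$ is chosen so that all the sets $\{\zeta=b_j\}$ are null. This excludes only countably many $\beta$.

Take $e=(\tau,\tilde s)$ with $3W/t\le\tau\le1-3W/t$. Since $1-W\gamma=t\gamma>0$, the quantity $\zeta(e+v(a_j))-b_j$ tends to $\mp\infty$ as $j\to\pm\infty$. Let $j=j(e)$ be the largest index at which it is nonnegative, and put $e'=e+v(a_j)$. As $v(a_{j+1})-v(a_j)=\gamma\beta(1,-b_{j+1})$, maximality and (3.6) give
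$$b_j\le\zeta(e')\le b_{j+1},\qquad \zeta\big(e'+v(a_i)-v(a_j)\big)<b_i\quad(i>j). \tag{3.7}$$
The map $e\mapsto e'$ is a translation on each set $\{j(e)=j\}$. By (3.7), the images of these sets overlap only in null sets.

We next bound the displacement. We have $|a_j-\zeta(e')|\le W$ and $|\zeta(e')-W\gamma a_j|\le2W$, so $\gamma|a_j|\le3W/t$. Thus $e'$ lies in the strip $0\le\tau\le1$. In the original coordinate $s$, the displacement has size
$$\big|W\tau\gamma a_j-\tfrac12t\gamma^2a_j^2\big|\le8W^2/t.$$
Let $\rho$ be the density of $N(0,\sigma_0^2)$. The set $G_\beta$ of all points $e'$ therefore has probability at least
$$\Big(1-\frac{6W}t\Big)\int\rho\Big(|s|+\frac{8W^2}t\Big)\,ds\ \ge\ 1-\frac{6W}t-\frac{7W^2}{t\sigma_0}.$$
The same bound holds for $\limsup G_\beta$ along a sequence $\beta\to0$. If $e'$ lies in this limit set, then (3.7) and continuity yield
$$\zeta\big(e'+v(a)-v(\zeta(e'))\big)\le a,\quad\forall a>\zeta(e').$$
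With $a=\zeta(e')+r/\gamma$, this is (3.5) in the original coordinates. ∎

Applying Lemma 3.2 along random circles gives an estimate that does not involve the dimension.

**Lemma 3.3.** *Let $T:\mathcal A\to X$ be continuous and satisfy the weak axiom, and let $t>0$. There is a Borel set $B$ with $P(B)\le770\Lambda/t$ and the following property. For all $\theta\notin B$, $a\in\mathbb R^d$ and $r>0$, there are $z\in\mathbb R^d$ and $\vartheta\in\mathcal A$ such that*
$$\langle z,a\rangle\ge\|a\|,\qquad\langle z,T(\vartheta)-T(\theta)\rangle\le2tr, \tag{3.8}$$
$$-tr^2\le\vartheta(y)-\theta(y)-r\langle z,y-T(\theta)\rangle\le0,\quad\forall y\in X. \tag{3.9}$$

*Proof.* Let $z\sim N(0,I)$ be independent of $(p,s)$. Put
$$p_\tau=p\cos\tau+z\sin\tau,\qquad z_\tau=-p\sin\tau+z\cos\tau,\qquad W=\max_\tau\|p_\tau\|_X.$$
Since $W\le\|p\|_X+\|z\|_X$, (2.1) gives $\mathbb EW\le2w$ and $\mathbb EW^2\le11w^2$. For $y\in X$ and $r\in\mathbb R$, Taylor's formula gives
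$$|\langle p_{\tau+r}-p_\tau-rz_\tau,y\rangle|\le\tfrac12Wr^2,\qquad|\langle z_{\tau+r}-z_\tau,y\rangle|\le W|r|. \tag{3.10}$$

Define $\xi(\tau,s)=\langle z_\tau,T(p_\tau,s)\rangle$, so that $|\xi|\le W$. If (3.4) held, then by (3.10) the parameters $(p_\tau,s)$ and $(p_{\tau+r},s+\Delta)$ would violate the weak axiom. So Lemma 3.2 applies.

The pair $(p_\tau,z_\tau)$ has the same law as $(p,z)$. Moreover, $(\tau,s)$ is regular for $(p,z)$ exactly when $(0,s)$ is regular for $(p_\tau,z_\tau)$. Averaging Lemma 3.2 over $(p,z)$, we obtain
$$\Pr\{(0,s)\text{ is not regular, or }W>t\}\le\frac{14w}t+\frac{77w^2}{t\sigma_0}\le\frac{77\Lambda}t.$$
Let $B$ be the set of $\theta=(p,s)$ for which the conditional probability of this event exceeds $1/10$. Then $P(B)\le770\Lambda/t$.

Let $\theta\notin B$. The event $\langle z,a\rangle\ge\|a\|$ has probability greater than $0.15$. Hence it contains some $z$ for which $(0,s)$ is regular and $W\le t$. Take
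$$\vartheta=\big(p_r,\ s-r\langle z,T(\theta)\rangle-\tfrac12tr^2\big).$$
Then (3.5) and (3.10) give (3.8) and (3.9). ∎

### 3.3. The maximal inequality

Fix $t>0$ and put $\mu=1/(16t)$. Take $T,\Psi$ from Lemma 3.1 and $B$ from Lemma 3.3. Call $\theta$ an *anchor* if $\Psi(\theta)\notin B$. The Borel set $N$ of non-anchors satisfies
$$P(N)\le1541\Lambda/t. \tag{3.11}$$
For a real number $H$, we write $\theta+H$ for $(p,s+H)$.

**Lemma 3.4.** *Let $\theta$ be an anchor, $k=k(\theta)$ and $H>0$. Suppose that $(x,q,\varepsilon)$ is consistent at $\theta+H$ and that*
$$\|q\|\big(\|x-k\|+4\sqrt{tH}\big)+\varepsilon<H/2. \tag{3.12}$$
*Then $\|x-k\|\le5\sqrt{tH}$.*

*Proof.* Apply Lemma 3.3 at $\Psi(\theta)$, with $a=x-k$ and $r=\frac12\sqrt{H/t}$. Denote its output by $z,\tilde\vartheta$. Put
$$k'=T(\tilde\vartheta),\qquad b=k'-k,\qquad\vartheta=\tilde\vartheta-\mu\ell_{k'}.$$
Then $k'\in S(\vartheta)$. By (3.3) and (3.9), for $y\in X$,
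$$(\vartheta-\theta)(y)=r\langle z,y-k\rangle-\omega(y)+\tfrac\mu2\big(\|y-k'\|^2-\|y-k\|^2\big),\qquad0\le\omega(y)\le tr^2. \tag{3.13}$$
Together with (3.8), this gives
$$(\vartheta-\theta)(k)\ge\tfrac\mu2\|b\|^2-tr^2,\qquad(\vartheta-\theta)(k')\le2tr^2-\tfrac\mu2\|b\|^2.$$
The weak axiom forces $\mu\|b\|^2\le4tr^2$. Hence $\|b\|\le8tr=4\sqrt{tH}$ and $\mu\|b\|\le r/2$.

Since $2tr^2=H/2$, condition (3.12) gives
$$(\vartheta-\theta-H)(k')\le-H/2<\langle q,k'-x\rangle-\varepsilon.$$
Consistency at $\theta+H$ therefore implies $(\vartheta-\theta)(x)\le H$. On the other hand, (3.13) gives
$$(\vartheta-\theta)(x)\ge r\|a\|-H/4-\mu\|a\|\|b\|\ge\tfrac r2\|a\|-H/4.$$
Thus $\|a\|\le5H/(2r)=5\sqrt{tH}$. ∎

*Proof of Theorem 3.1.* We first show that most parameters have anchors below them at every scale. Put $H_0=R^2/(25t)$. Let $E$ be the Borel set of those $\theta$ for which there is $h\in\{2^{-n}H_0:n\ge0\}$ with $\theta-H\in N$ for almost every $H\in(h/2,h)$.

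Fix $p$. Let $O$ be the largest open subset of $\mathbb R$ such that $(p,s)\in N$ for almost every $s\in O$. Suppose that $(p,s)\in E$. Then there is a component $J$ of $O$ such that either $s\in J$, or
$$s\in[\sup J,\ \sup J+l_J],\qquad l_J=\min\{|J|,H_0\}.$$
Up to endpoints, translation by $-l_J$ sends this last interval into $J$. Moreover, $\rho(s)\le2\rho(s-l_J)$ unless $H_0(|s|+\sigma_0)/\sigma_0^2>\frac12$, and that event has probability at most $4H_0/\sigma_0$. Summing over $J$ and integrating over $p$, we get
$$P(E)\le3P(N)+4H_0/\sigma_0\le5000\Lambda/t.$$
Choose $t=5000\Lambda/\delta$ and $\Omega=\mathcal A\setminus E$.

Let $\theta\in\Omega$, let $(x,q,\varepsilon)$ be consistent at $\theta$, and suppose that $\Delta=\|x-\bar k(\theta)\|>0$. Since $\Delta\le2R$, there is an anchor $\theta-H$ with
$$\frac{\Delta^2}{400t}<H<\frac{\Delta^2}{100t}.$$
Put $k=k(\theta-H)$. Lemma 3.4, applied to $(\bar k(\theta),0,0)$, gives $\|\bar k(\theta)-k\|\le5\sqrt{tH}<\Delta/2$. Hence
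$$5\sqrt{tH}<\|x-k\|<3\Delta/2.$$
By Lemma 3.4 again, (3.12) must fail for $(x,q,\varepsilon)$. Therefore
$$\frac{\Delta^2}{800t}<\frac H2\le2\|q\|\Delta+\varepsilon.$$
This proves the theorem with $C_0=8\cdot10^6$, a value we have not tried to optimize. ∎

## 4. ERROR BOUNDS

We impose the following condition on the constraint.

**(H)** There are $\eta,m,M>0$ such that $\min_Xc\le-\eta$, $\max_Xc\le M$, and
$$\sup_{y\in X}D_u(x,y)\ge m\quad\text{whenever }x\in X,\ c(x)\le\eta,\ u\in F(x).$$

**Remark 4.1.** (i) Condition (H) gives $c>\eta$ on $X^*$, so $M>\eta$. By compactness, (H) holds for some constants exactly when $c<0$ somewhere and $c>0$ on $X^*$. This is what we mean by strictly feasible and binding. Noise in a constraint that does not bind cannot help, as $F(x)=x^3$ on $[-1,1]$ shows.

(ii) Suppose that $c$ is convex and $L_c$-Lipschitz on $\mathbb R^d$, that $\min c\le-\eta$, and that $\Phi$ is the indicator of $X=\{c\le2\eta\}$. If $\|u\|\ge m_0>0$ for all $u\in F(X)$, then (H) holds with $M/m=2L_c/m_0$. This covers continuously differentiable quasiconvex programs without critical points in $X$.

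**Theorem 4.1.** *Let $F$ be $\Phi$-quasimonotone and assume (H). Let $\sigma>0$, $0<\sigma_0\le\eta$ and $0<\delta<1$, and set*
$$\kappa=\frac{3C_0M}{m\delta}\Big(\frac w\sigma+\frac{w^2}{\sigma_0}\Big).$$
*There is a Borel set $\Omega$ with $P(\Omega)\ge1-\delta$ such that the following holds for every $\theta\in\Omega$ with $\|\theta\|_X\le\eta/2$. Problem (1.1) has a unique solution $x^*$, and every $(q,\varepsilon)$-solution $x$ satisfies*
$$\|x-x^*\|\le\kappa\|q\|+\sqrt{\kappa\varepsilon}. \tag{4.1}$$
*In particular, $\|x-x^*\|\le\kappa\operatorname{dist}\big(0,F(x)+\partial\Phi_\theta(x)\big)$ for all $x\in K_\theta$.*

By Markov's inequality, the condition $\|\theta\|_X\le\eta/2$ fails with probability at most $2(\sigma w+\sigma_0)/\eta$.

*Proof.* Write $c_\theta=c-\theta$.

*Step 1. A map defined for all parameters.* We divide $\mathcal A$ into three types and choose $\bar k(\theta)$ accordingly.

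- Type I: $\min_Xc_\theta\ge0$. Let $\bar k(\theta)$ minimize $c_\theta$ on $X$.
- Type II: $\theta$ is not of type I, and $\min_{X^*}c_\theta\le0$. Let $\bar k(\theta)$ minimize $c_\theta$ on $X^*$.
- Type III: all other $\theta$. Let $\bar k(\theta)$ solve (1.1).

Let $\theta$ be of type III and $k=\bar k(\theta)$. Lemma 2.2 gives $u\in F(k)$ and $\nu\ge0$ with
$$D_u(k,y)\le\nu c_\theta(y),\quad\forall y\in X. \tag{4.2}$$
If $\nu=0$, then $k\in X^*\cap K_\theta$, which is impossible for type III. So $\nu>0$, and taking $y=k$ shows that $c_\theta(k)=0$.

*Step 2. The weak axiom.* Suppose that $k=\bar k(\theta)$ and $k'=\bar k(\theta')$ satisfy (3.1), that is,
$$c_{\theta'}(k)<c_\theta(k),\qquad c_\theta(k')<c_{\theta'}(k').$$
By symmetry there are four cases.

- If both parameters are of type I, or both of type II, then $c_\theta(k)\le c_\theta(k')<c_{\theta'}(k')\le c_{\theta'}(k)<c_\theta(k)$.
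- If $\theta$ is of type I and $\theta'$ is not, then $0\le c_\theta(k')<c_{\theta'}(k')\le0$.
- If $\theta$ is of type II and $\theta'$ of type III, then $k\in X^*$ and $0<c_{\theta'}(k)<c_\theta(k)\le0$.
- If both are of type III, then (4.2) gives $D_u(k,k')<0$ and $D_{u'}(k',k)<0$, contrary to $\Phi$-quasimonotonicity.

Every case is contradictory. Let $\Omega$ and $\kappa_0$ be given by Theorem 3.1, so that $\kappa=3M\kappa_0/m$.

*Step 3. Approximate solutions.* Let $\theta\in\Omega$ with $\|\theta\|_X\le\eta/2$. By (H), $\theta$ is of type III, so $x^*=\bar k(\theta)$ solves (1.1). Let $x$ be a $(q,\varepsilon)$-solution, with associated $u\in F(x)$, and put $\Delta=\|x-x^*\|$. It suffices to prove
$$\Delta^2\le\kappa(\|q\|\Delta+\varepsilon), \tag{4.3}$$
since this implies both (4.1) and uniqueness.

If $2R\|q\|+\varepsilon>m\eta/(6M)$, then $\Delta\le2R$ gives
$$\Delta^2\le\frac{24MR^2}{m\eta}(\|q\|\Delta+\varepsilon).$$
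By (2.1) and $\sigma_0\le\eta$, this implies (4.3).

Assume now that $2R\|q\|+\varepsilon\le m\eta/(6M)$. Lemma 2.2 gives $\nu\ge0$ with
$$D_u(x,y)\le\langle q,x-y\rangle+\varepsilon+\nu c_\theta(y),\quad\forall y\in X. \tag{4.4}$$
Taking the supremum over $y$ and using (H), we get $m\le m/6+3M\nu/2$. Hence $\nu\ge m/(3M)$ and $2R\|q\|/\nu\le\eta/2$.

We claim that $(x,q/\nu,\varepsilon/\nu)$ is consistent at $\theta$. Let $\vartheta(x)>\theta(x)$ and $k=\bar k(\vartheta)$. Then $c_\vartheta(x)<0$, so $\vartheta$ is not of type I.

If $\vartheta$ is of type II, then $\vartheta(k)\ge c(k)>\eta$. Hence $(\vartheta-\theta)(k)\ge\eta/2\ge\langle q/\nu,k-x\rangle$.

If $\vartheta$ is of type III, then (4.2) gives $D_v(k,x)<0$ for some $v\in F(k)$. Hence $D_u(x,k)\ge0$. Since $c(k)=\vartheta(k)$, inequality (4.4) with $y=k$ yields
$$(\vartheta-\theta)(k)\ge\langle q/\nu,k-x\rangle-\varepsilon/\nu.$$

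This proves the claim, and Theorem 3.1 gives (4.3). ∎

The next result covers independent noise in every constraint. For linear constraints this is the perturbation model of [16].

**Corollary 4.1.** *Let $F$ be $\Phi$-quasimonotone, and let $c=\max_{i\le n}c_i$ satisfy (H), with each $c_i$ continuous and convex. Let $\theta_1,\dots,\theta_n$ be independent with law $P$, where $\sigma_0\le\eta/2$. Outside an event of probability at most $\delta$, the following holds whenever $\max_i\|\theta_i\|_X\le\eta/6$. The problem with feasible set $\{x\in X:c_i(x)\le\theta_i(x),\ i\le n\}$ has a unique solution and satisfies (4.1) with constant $2\sqrt n\,\kappa$.*

*Proof.* The mean $\bar\theta$ is independent of the deviations $\theta_i-\bar\theta$, and its noise levels are $\sigma/\sqrt n$ and $\sigma_0/\sqrt n$. Condition on deviations with $\max_i\|\theta_i-\bar\theta\|_X\le\eta/3$. Then $c'=\max_i(c_i-\theta_i+\bar\theta)$ satisfies (H) with constants $2\eta/3$, $m$, $2M$. The feasible set is $\{c'\le\bar\theta\}$, so Theorem 4.1 applies. The failure set is analytic, hence measurable, and Fubini's theorem finishes the proof. ∎

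We turn to the gap functions of [17], formed for problem (1.1). For $x\in K_\theta$ and $\alpha>0$, they are
$$f_\alpha(x)=\inf_{u\in F(x)}\sup_{y\in K_\theta}\Big\{D_u(x,y)-\frac{\|x-y\|^2}{2\alpha}\Big\},\qquad h_0(x)=\sup_{y\in K_\theta,\ v\in F(y)}\{-D_v(y,x)\}.$$
For $x\in\mathbb R^d$ and $\lambda>0$, their regularizations are
$$\varphi_{f,\alpha,\lambda}(x)=\inf_{z\in K_\theta}\{f_\alpha(z)+\lambda\|x-z\|^2\},\qquad\varphi_{h,0,\lambda}(x)=\inf_{z\in K_\theta}\{h_0(z)+\lambda\|x-z\|^2\}.$$
The last function is convex and differentiable [17, Theorem 3.3].

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\theta\in\Omega$ with $\|\theta\|_X\le\eta/2$. Let $\alpha,\lambda>0$ and $\kappa_\alpha=\kappa+2\kappa^2/\alpha$. Then, for $x\in K_\theta$,*
$$\|x-x^*\|^2\le\kappa_\alpha f_\alpha(x),\qquad\|x-x^*\|^2\le4\kappa\,h_0(x),$$
*and, for $x\in\mathbb R^d$,*
$$\frac{\|x-x^*\|^2}{\kappa_\alpha+1/\lambda}\le\varphi_{f,\alpha,\lambda}(x)\le\lambda\|x-x^*\|^2,\qquad\frac{\|x-x^*\|^2}{4\kappa+1/\lambda}\le\varphi_{h,0,\lambda}(x).$$
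*If $F$ is $\Phi$-pseudomonotone, then also $\varphi_{h,0,\lambda}(x)\le\lambda\|x-x^*\|^2$.*

*Proof.* Let $x\in K_\theta$ and $u\in F(x)$. The supremum in the definition of $f_\alpha$ is attained at $y=\operatorname{prox}_{\alpha\Phi_\theta}(x-\alpha u)$. Denote its value by $g$, and put $q=(x-y)/\alpha$. Since $q-u\in\partial\Phi_\theta(y)$, the point $x$ is a $(q,\varepsilon)$-solution with
$$\varepsilon=D_u(x,y)-\langle q,x-y\rangle=g-\tfrac\alpha2\|q\|^2\ge0.$$
By (4.1) and the Cauchy–Schwarz inequality, $\|x-x^*\|^2\le\kappa_\alpha g$. Take the infimum over $u$.

Next apply Lemma 2.1 to the mapping $F(\cdot)+(\cdot-x)/\kappa$. This gives a $(q,0)$-solution $y$ of (1.1) with $q=(x-y)/\kappa$. By (4.1), $\|y-x^*\|\le\|x-y\|$, so $\|x-x^*\|\le2\|x-y\|$. Testing the inequality for $y$ at the point $x$ gives $h_0(x)\ge\|x-y\|^2/\kappa$. This proves the bound for $h_0$.

The lower bounds for the regularizations follow from
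$$\min_z\big\{\|z-x^*\|^2/a+\lambda\|x-z\|^2\big\}=\frac{\|x-x^*\|^2}{a+1/\lambda}\qquad(a>0).$$
For the upper bounds, take $z=x^*$. We have $f_\alpha(x^*)=0$, and $h_0(x^*)=0$ when $F$ is $\Phi$-pseudomonotone. ∎

**Remark 4.2.** These are two-sided bounds of the form given in [17, Theorems 4.1 and 4.2]. There they hold deterministically in Hilbert space, but they need a modulus $\mu>0$ of strong pseudomonotonicity, and the parameters must be chosen in terms of $\mu$. Here no such modulus is assumed, and all $\alpha,\lambda>0$ are allowed.

An error bound yields a linear rate for the extragradient method [10] by a known argument [18]. We include it to display the constant.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $F$ be single-valued, $L$-Lipschitz and $\Phi$-pseudomonotone. Put $\alpha=1/(2L)$, take $x_0\in X$, and define*
$$y_j=\operatorname{prox}_{\alpha\Phi_\theta}(x_j-\alpha F(x_j)),\qquad x_{j+1}=\operatorname{prox}_{\alpha\Phi_\theta}(x_j-\alpha F(y_j)).$$
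*Then, for all $j\ge0$,*
$$\|x_{j+1}-x^*\|^2\le\Big(1-\frac3{4(1+3L\kappa)^2}\Big)\|x_j-x^*\|^2.$$

*Proof.* Write $x,y,x^+$ for $x_j,y_j,x_{j+1}$. Test the proximal inequality for $x^+$ at $x^*$, and the one for $y$ at $x^+$. Adding them gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-\|y-x^+\|^2-2\alpha D_{F(y)}(y,x^*)+2\alpha\langle F(y)-F(x),y-x^+\rangle.$$
Since $D_{F(y)}(y,x^*)\ge0$, the right side is at most $\|x-x^*\|^2-\frac34\|x-y\|^2$.

The point $y$ is a $(q,0)$-solution with $q=(x-y)/\alpha+F(y)-F(x)$, and $\|q\|\le3L\|x-y\|$. So (4.1) gives $\|x-x^*\|\le(1+3L\kappa)\|x-y\|$. Combining the two estimates proves the claim. ∎

We end with two examples. In both, $d\ge2$, $\Phi$ is the indicator of $X=[-1,1]^d$, and $c(x)=-x_d$. Then $w=d\sqrt{2/\pi}$. The last component of $F$ equals $1$, so (H) holds with $\eta=m=\frac12$ and $M=1$. We take $\|\theta\|_X\le\frac14$ and put $\nu=1/(1+p_d)\le\frac43$.

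**Example 4.1** (the order of $\kappa$ is optimal). Let $F\equiv e_d$. Almost surely, the solution has $x_i^*=\operatorname{sign}p_i$ for $i<d$, and $c(x^*)=\theta(x^*)$. Reverse the sign of coordinate $i$, and adjust $x_d$ to keep the constraint active. This gives a $(0,2\nu|p_i|)$-solution at distance at least $2$ from $x^*$. Hence (4.1) requires
$$\kappa\ge\frac3{2\min_{i<d}|p_i|}.$$
With probability at least $\delta/3$, we have $\min_{i<d}|p_i|\le\sigma\delta/(d-1)$, and then $\kappa\ge w/(2\sigma\delta)$. For $\sigma_0=\sigma w$ and small $\sigma$, this matches Theorem 4.1 up to an absolute factor.

**Example 4.2** (quasimonotonicity cannot be dropped). Let $\phi(t)=2\operatorname{dist}(t,\frac12\mathbb Z)$ and
$$F(x)=\big(x_1,\ x_2-\phi(x_1),\ \dots,\ x_{d-1}-\phi(x_{d-2}),\ 1\big).$$
This mapping is $3$-Lipschitz. For small $\tau\ge0$, define $x^\tau\in X$ by
$$x^\tau_1=\nu p_1+\tau,\qquad x^\tau_i=\phi(x^\tau_{i-1})+\nu p_i\quad(1<i<d),\qquad c(x^\tau)=\theta(x^\tau).$$
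Then $F(x^\tau)-\tau e_1=\nu(p+e_d)$, so $x^\tau$ is a $(\tau e_1,0)$-solution. The one-sided slopes of $\phi$ are $\pm2$, so $|x^\tau_{d-1}-x^0_{d-1}|=2^{d-2}\tau$ for small $\tau$. Thus (4.1) requires $\kappa\ge2^{d-2}$ for every such $\theta$.
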